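# Counting fair charges in a make-to-stock production system

Claude

*Autonomous unpublished manuscript*

**Abstract** A product is made to stock at a rate which is increasing and strictly concave in the number $a\le S$ of resource units applied to it, and each unit is charged for. A *fair charge* for level $a$ in inventory state $i$ is a charge at which $a$ and $a+1$ are both optimal. Hodge and Glazebrook found at most two in their computations, and based their heuristics for non-indexable products on the choice between them. We ask how many there can be in their Markovian model, which allows $M$ backorders and $N$ items in stock. We prove that there are at most two when $S\le2$, and that this fails for every $S\ge3$. The number never exceeds $2+2a(N-1-i)$. When $M=N=n$ and $n$ is at least a constant multiple of $\log S$, its worst-case order is exactly $Sn$. In the same range, if nothing is produced without resource, the total over all levels and all non-negative states has worst-case order exactly $S^2n$. Finally, for large $S$, the optimal level in one state of a four-state lost sales product can approximate, up to scale, any positive continuous function on a compact interval of positive charges.

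**Keywords** Dynamic programming · Fair charge · Indexability · Lagrangian relaxation · Make-to-stock queue · Parametric optimisation

**Mathematics Subject Classification** 90B30 · 90C31 · 90C40

## 1 Introduction

This paper concerns the way in which an optimal production policy responds to the price of the resource that drives production. We use the model of Hodge and Glazebrook [4], in which several products are made to stock and share a divisible resource. A Lagrangian relaxation replaces the resource constraint by a charge $W$ and so separates the products. If the optimal resource level in every state falls as $W$ rises, the product is *fully indexable*. The charge at which a unit of resource is given up then serves as an index for that unit.

Holding costs can destroy this property. A high charge favours slow production, which calls for a larger safety stock. A unit which was given up may therefore be bought again when it becomes dearer. In Sect. 4.2 of [4] the authors report that the failures they computed all had one form: the optimal level in a state rises and then falls. A unit then has at most two fair charges, and their heuristics $H_1$ and $H_2$ use the higher and the lower respectively. We ask whether there can be more than two, and if so how many.

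Most earlier work concerns conditions under which the fair charge is unique. Indexability is due to Whittle [12], and its extension to many resource levels to Glazebrook et al. [3]. Veatch and Wein [10] and Niño-Mora [8] developed indices for single machine make-to-stock queues. Hodge and Glazebrook [5] gave conditions for the asymptotic optimality of the multi-level index heuristic. Gast et al. [1] give a fast test for indexability, which stops at the first violation. Zhang and Frazier [13] note that without indexability several values may satisfy the condition which defines the index. Like Verloop [11] and Hong et al. [6], they use policies which do not need one. General parametric linear programmes can have exponentially many breakpoints (Murty [7]). We know of no earlier polynomial bound for non-indexable make-to-stock products, and of no example with three fair charges.

Section 2 presents the model and expresses fair charges as intersections of two concave curves. Section 3 gives upper bounds. In every state the first unit of resource has at most two fair charges and the last has at most one. Every unit has $O(S(M+N))$. If there is no production without resource, the non-negative states together have only $O(S^2N)$, a factor $N$ fewer than the individual bounds allow.

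Section 4 shows that both orders are attained when $S\ge3$ and $M=N$ is at least a constant multiple of $\log S$. The number of changes of optimal policy is therefore always polynomial, but it can be quadratic in $S$, whereas under full indexability it is at most $S(M+N)$. We also show that for large $S$ the demand for resource in a single state can have essentially any shape. This is in the spirit of Sonnenschein's theorem on excess demand [9].

Two of our tools have precedents. The use of a conjugate function and a trial cost rate to solve the optimality equations follows George and Harrison [2]. The monotonicity in Lemma 2 is a relative of the full indexability of queues with increasing holding costs, proved in [3].

## 2 The model

The inventory level lies in $\{-M,\dots,N\}$, where $M\ge0$ and $N\ge1$. It falls by one at rate $\mu$, except in state $-M$. Under resource level $a\in\{0,\dots,S\}$ it rises by one at rate $\lambda(a)\ge0$, except in state $N$. The function $\lambda$ is strictly increasing and strictly concave. We choose the unit of time so that $\mu=1$. Inventory costs are incurred at rate
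$$f(j)=hj^++bj^-+D\,I(j=-M),\qquad h>0,\quad b,D\ge0 .$$
Thus $f$ is non-increasing up to some $j_0\in\{0,1\}$ and strictly increasing thereafter. The case $M=0$ is the *lost sales model*.

As in [4], we put $c=1/W$ and minimise the long-run average of $cf(j)+a$.

### 2.1 Optimality equations and fair charges

Write
$$\Phi(x)=\max_a\{\lambda(a)x-a\},\qquad \theta_a=\frac1{\lambda(a+1)-\lambda(a)} .$$
The function $\Phi$ is convex and non-decreasing, with $\Phi(0)=0$ and kinks at the *thresholds* $\theta_0<\dots<\theta_{S-1}$. With $x_j$ denoting minus the differenced bias, the optimality equations (14) of [4] become
$$x_j=\gamma-cf(j)+\Phi(x_{j+1})\quad(-M\le j\le N),\qquad x_{-M}=x_{N+1}=0, \tag{1}$$
where $\gamma$ is the optimal cost rate.

We call an action *optimal* in state $j$ if it attains $\Phi(x_{j+1})$. When $\lambda(0)>0$ these are exactly the actions used by optimal stationary policies [4, Proposition 2]. When $\lambda(0)=0$ the convention also settles the choice in transient states. Levels $a$ and $a+1$ are both optimal in state $i$ exactly when $x_{i+1}=\theta_a$.

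**Definition 1** For $0\le a<S$ and $-M\le i<N$, the *number of fair charges* $\nu(a,i)$ is the number of connected components of $\{c>0:x_{i+1}(c)=\theta_a\}$.

### 2.2 Comparison curves

For $c\ge0$ and a trial cost rate $g$, define
$$\xi_{N+1}(c,g)=0,\qquad \xi_j(c,g)=g-cf(j)+\Phi(\xi_{j+1}(c,g)).$$
Fix a level $a$, and define $r_i(c)$ by $\xi_{i+1}(c,r_i(c))=\theta_a$. This is the optimal cost rate when the product is confined to the states above $i$, and each demand lost in state $i+1$ costs $\theta_a$.

**Lemma 1** *Equations (1) have a unique solution, which is continuous in $c$ and $\lambda$. The functions $\gamma$ and $r_i$ are non-decreasing, concave and piecewise affine in $c$, and $\gamma(0)=0<r_i(0)$. The sign of $x_{i+1}(c)-\theta_a$ is that of $\gamma(c)-r_i(c)$.*

*Proof* By induction, $\xi_j$ is convex and piecewise affine in $(c,g)$, non-increasing in $c$ and continuous in $\lambda$. It increases in $g$ at rate at least one. Hence $r_i$ is well defined, and (1) holds if and only if $\gamma$ is the unique root of $\xi_{-M}(c,\cdot)$ and $x_j=\xi_j(c,\gamma)$. The hypographs of $\gamma$ and $r_i$ are sublevel sets of $\xi_{-M}$ and $\xi_{i+1}$, so they are convex polyhedra. The remaining claims follow from monotonicity and $\xi_j(0,0)=0$. □

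Existence, uniqueness and continuity do not require the concavity of $\lambda$ to be strict.

Call an open interval of $c$-values *regular* if the functions under discussion are affine on it and each maximum is attained there by a fixed action. Finitely many regular intervals cover all but finitely many values of $c$.

*Remark 1* Suppose that $\lambda(0)>0$ and that $x_{i+1}-\theta_a$ changes sign at an isolated zero. No policy is optimal on both sides of this point, so $\gamma$ has a kink there. For identical copies of the product, this fair charge is then the optimal Lagrange multiplier for a whole interval of resource budgets per copy.

## 3 Upper bounds on the number of fair charges

Throughout this section $a$ is fixed. Where $r_i$ is affine, $\gamma-r_i$ is concave, so its zero set there has at most two components. We therefore count the kinks of $r_i$.

### 3.1 A single level in a single state

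Put $z_j(c)=\xi_j(c,r_i(c))$ for $j>i$, so that $z_{i+1}=\theta_a$. Define
$$Z_i(c)=\#\{(j,a'):\ i+2\le j\le N,\ z_j(c)>\theta_{a'}\}.$$
Let $c^*=\infty$ if $i\ge-1$. Otherwise let $c^*=\sup\{c:r_i'(c)>f(i+1)\}$, with $\sup\emptyset=0$.

**Lemma 2** *For $c\le c^*$, every $z_j$ is non-increasing in $c$ and at most $\theta_a$. On this range $Z_i$ is non-increasing and at most $a(N-1-i)$. It falls at every kink $c_0$ of $r_i$ with $0<c_0\le c^*$.*

*Proof* At $c=0$ we have $z_N=r_i(0)>z_{N+1}$. Backward induction gives $z_j\ge z_{j+1}$, and so $z_j(0)\le\theta_a$.

On a regular interval below $c^*$,
$$z_j'=r_i'-f(j)+s_jz_{j+1}',\qquad s_j\ge0,\qquad z_{i+1}'=z'_{N+1}=0 .$$
By the shape of $f$ and the choice of $c^*$, the states $j>i$ with $f(j)<r_i'$ form an initial segment of $\{i+1,\dots,N\}$, possibly empty. On that segment $z_j'\le0$ implies $z'_{j+1}<0$. Beyond it, $z'_{j+1}\le0$ implies $z_j'\le0$. Working inwards from both ends gives $z_j'\le0$ for all $j$. This proves everything except the last claim.

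Suppose that $Z_i$ does not fall at $c_0$. Then each $z_j$ either differs from all thresholds at $c_0$ or is constant just to the left of $c_0$. Continue $r_i$ and the $z_j$ affinely a little beyond $c_0$. The same actions remain maximisers, so the defining equations still hold. By uniqueness, $c_0$ is not a kink of $r_i$. □

**Theorem 1** *For every product, every level $0\le a<S$ and every state $-M\le i<N$,*

(i) $\nu(a,i)\le2+2a(N-1-i)$;

(ii) $\nu(S-1,i)\le1$.

*Proof* Call a regular interval a *reversal* if $x_{i+1}'<0$ on it and $x_{i+1}(c_0)=\theta_a$ at one of its endpoints $c_0>0$. There is a reversal between any two consecutive components in Definition 1. Indeed, $x_{i+1}$ either leaves the first downwards or reaches the second from above. By Lemma 1, $\gamma'<r_i'$ on a reversal.

(i) If $c^*=\infty$, then by Lemma 2 the function $r_i$ has at most $1+a(N-1-i)$ affine pieces, and the bound follows.

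Otherwise $i\le-2$, and $c^*$ is either zero or a kink. Then $[0,c^*]$ consists of at most $a(N-1-i)$ pieces. It suffices to show that there is no reversal beyond $c^*$, since at most one component can then meet $[c^*,\infty)$.

On a reversal we have $x_j'=\gamma'-f(j)+s_jx'_{j+1}$ with $s_j\ge0$. If $\gamma'<f(i)$, backward induction from $x'_{i+1}<0$ gives $x'_{-M}<0$, which is impossible. Hence $r_i'>\gamma'\ge f(i)\ge f(i+1)$, and the reversal lies below $c^*$.

(ii) Put $\theta=\theta_{S-1}$, and suppose that there is a reversal with endpoint $c_0$. We first find the shape of the sequence $x_j(c_0)$. The differences $d_j=x_j-x_{j+1}$ satisfy
$$d_j=c_0\{f(j+1)-f(j)\}+\Phi(x_{j+1})-\Phi(x_{j+2}),\qquad -M\le j<N .$$
For $j<j_0$, $d_j>0$ implies $d_{j+1}>0$. For $j\ge j_0$, $d_{j+1}>0$ implies $d_j>0$. So $\{j:d_j>0\}$ is an interval, and the sequence rises weakly from $0$, then falls, and then rises weakly to $0$. Since $x_{i+1}(c_0)=\theta>0$, the numbers $v_j=\min\{x_j(c_0),\theta\}$ satisfy
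$$0=v_{-M}\le\dots\le v_{i+1}=\theta .$$

Let $a_j$ be the action used in state $j$ on the reversal. It attains $\Phi(x_{j+1}(c_0))$. It also attains $\Phi(v_{j+1})$, because $\theta$ is the largest threshold. The intercepts $w_j=x_j-cx_j'$ and $U=\gamma-c\gamma'$ satisfy
$$w_j=U+\lambda(a_j)w_{j+1}-a_j,\qquad w_{-M}=w_{N+1}=0,\qquad w_{i+1}>\theta .$$
Let $x^*$ maximise $x-\Phi(x)$ over $[0,\theta]$, and let $J$ be the maximum.

If $U\le J$, then $w_{j+1}\le x^*$ implies $w_j\le J+\Phi(x^*)=x^*$. Starting from $w_{N+1}=0$ we obtain $w_{i+1}\le\theta$, a contradiction.

If $U>J$, then $w_{j+1}\ge v_{j+1}$ implies $w_j\ge U+\Phi(v_{j+1})>v_{j+1}\ge v_j$. Starting from $j=i$ we obtain $w_{-M}>0$, again a contradiction. □

**Corollary 1** *If $S\le2$, no level has more than two fair charges in any state. For all $S$, writing $L=M+N$,*
$$\sum_{a,i}\nu(a,i)\le 2SL+\tfrac12S(S-1)L(L-1).$$

Each fair charge requires at most one change of action. Optimal policies can therefore be chosen so that they change no more often than this as $c$ runs over $(0,\infty)$.

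### 3.2 All non-negative states together

We now assume that $\lambda(0)=0$, as is the case for all three families of production rates in the numerical study of [4]. Since holding costs are linear, the curves for neighbouring states can be compared.

**Lemma 3** *Let $\lambda(0)=0$. Then $r_i'\le hN$ for $i\ge0$. For $0\le i\le N-2$,*
$$r_{i+1}(c)\ge r_i(c)+hc,\qquad Z_{i+1}(c)\le Z_i(c)\le Z_{i+1}(c)+a .$$

*Proof* Since $f(j)\le hN$ for $j\ge1$, we have $\xi_{i+1}(c+\eta,g+hN\eta)\ge\xi_{i+1}(c,g)$ for $\eta>0$. This bounds the slope.

As $\Phi\ge0$, backward induction from $j=N-1$ gives
$$\xi_{j+1}(c,g+hc)\le\xi_j(c,g),\qquad 1\le j<N. \tag{2}$$
Taking $j=i+1$ and $g=r_i$ shows that $r_{i+1}\ge r_i+hc$.

Write $\hat z_j=\xi_j(c,r_{i+1})$. Then $\hat z_j\ge z_j$, and $z_{i+2}\le\theta_a$ by Lemma 2. Hence $Z_i\le Z_{i+1}+a$.

For the remaining inequality, suppose that $\hat z_{j+1}>\max(z_j,\theta_0)$ for some $i+2\le j<N$. Since $\Phi$ is strictly increasing above $\theta_0$,
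$$\hat z_j-z_{j-1}=(r_{i+1}-r_i-hc)+\Phi(\hat z_{j+1})-\Phi(z_j)>0 .$$
Also $\hat z_j\ge\hat z_{j+1}>\theta_0$ by (2). Repeating the argument gives $\hat z_{i+2}>z_{i+1}$, although both equal $\theta_a$. So whenever $(j+1,a')$ is counted by $Z_{i+1}$, the pair $(j,a')$ is counted by $Z_i$. □

**Theorem 2** *If $\lambda(0)=0$, then for every $M$ and every level $a$,*
$$\sum_{i=0}^{N-1}\nu(a,i)\le(4a+6)N .$$
*Hence the non-negative states have at most $2S(S+2)N$ fair charges in all. In the lost sales model this is a bound for the whole product.*

*Proof* By Lemma 3 the curves $r_0<\dots<r_{N-1}$ do not meet for $c>0$, so the components being counted are disjoint. Choose a point in each and list the points as $c_1<c_2<\cdots$, with $\gamma(c_l)=r_{i_l}(c_l)$. By continuity, $i_1=0$ and $|i_{l+1}-i_l|\le1$.

We first show that the sequence $(i_l)$ makes at most $N$ downward steps. Consider a maximal descent $i_m>i_{m+1}>\dots>i_{m+d}$, and put $k=i_m$. Then $m\ge2$ and $i_{m-1}\le k$. Let $s\le hN$ be the slope of the chord of $r_k$ over $[c_{m-1},c_m]$. Since $\gamma\le r_k$ at $c_{m-1}$, with equality at $c_m$, the chord of $\gamma$ over this interval has slope at least $s$.

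On the other hand, Lemma 3 gives $\gamma(c_{m+d})\le r_k(c_{m+d})-hd\,c_{m+d}$. By the concavity of $r_k$,
$$\frac{\gamma(c_{m+d})-\gamma(c_m)}{c_{m+d}-c_m}\le s-\frac{hd\,c_{m+d}}{c_{m+d}-c_m}\le s-hd .$$
Thus $\min(\gamma',hN)$ falls by at least $hd$ within $(c_{m-1},c_{m+d})$. Distinct maximal descents give disjoint intervals, and $\min(\gamma',hN)$ is non-increasing with values in $[0,hN]$. So the lengths $d$ sum to at most $N$.

It follows that there are at most $2N-1$ upward steps. The sequence $(i_l)$ therefore consists of at most $3N$ constant blocks.

Now follow the numbers $Z_{i_l}(c_l)$. By Lemmas 2 and 3 the first is at most $aN$. They can increase only at a downward step, and then by at most $a$. Their total decrease is thus at most $2aN$.

Within a block of length $\ell$ and value $i$, an affine piece of $r_i$ contains at most two of the chosen points. So the block spans at least $\ell/2-1$ kinks of $r_i$, and $Z_i$ falls at each of them. Summing over blocks gives $\sum\ell\le4aN+6N$. □

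## 4 Products with many fair charges

### 4.1 Balanced products

We shall arrange that the inventory is drawn towards zero from both sides, and that the costs on the two sides balance to leading order. The decision in state $0$ is then settled by small corrections from distant states, and these can be made to alternate in sign.

Fix $\rho\in(0,1)$ and take
$$M=N=n,\qquad h=1-\rho,\qquad b=1/\rho-1,\qquad D=1 .$$
Let $\lambda$ be increasing and concave, for the moment not necessarily strictly concave. Suppose that it is linear between two levels $p<q$, with $\lambda(p)=\rho$ and $\lambda(q)=1/\rho$. Put
$$\theta=\frac{q-p}{1/\rho-\rho},\qquad B(a)=a-p-\theta\{\lambda(a)-\rho\}\ge0 .$$
We consider charges $W=1/c$ for which some $t\in[n/20,n/10]$ satisfies
$$W\theta\le9bt,\qquad WB(a)\ge(t-1)\operatorname{dist}\big(\lambda(a),[\rho,1/\rho]\big)\quad\text{for all }a. \tag{3}$$

The corrections from the two sides are defined by $P_n=n-W\theta$, $Q_n=n+W\theta$ and
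$$P_{k-1}=\max_{a\le p}\{\lambda(a)P_k+(\rho-\lambda(a))k-WB(a)\}, \tag{4}$$
$$Q_{k-1}=\max_{a\ge q}\frac{Q_k+(\lambda(a)-1/\rho)k-WB(a)}{\lambda(a)} . \tag{5}$$
Each step is a non-decreasing map with Lipschitz constant $\rho$. By (3),
$$|P_{k-1}|\le\rho|P_k|+(k-t+1)^+,\qquad |Q_{k-1}|\le\rho|Q_k|+(k-t+1)^+ . \tag{6}$$
In particular all terms are $O(n)$. Here and in Sect. 4.2 and Appendix A, implied constants depend only on $\rho$. The next lemma is proved in Appendix A.

**Lemma 4** *There is a constant $C=C(\rho)$ with the following property. If $n\ge C$, (3) holds and $|P_0-Q_0|>C\rho^{3t/2}$, then $x_1(1/W)-\theta$ has the sign of $P_0-Q_0$.*

*Example 1* Three units of resource suffice for arbitrarily many fair charges. Take $\rho=14/17$, $p=1$, $q=2$ and
$$\lambda(0)=0,\quad\lambda(1)=\tfrac{14}{17},\quad\lambda(2)=\tfrac{17}{14},\quad\lambda(3)=\tfrac{17}{14}+\tfrac{1302}{5083}.$$
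The thresholds are $\theta-\delta$, $\theta$ and $\theta+\delta$, where $\theta=3332/1302$ and $\delta=1751/1302$. With $t=\delta W$ we have $WB(a)=t\operatorname{dist}(\lambda(a),[\rho,1/\rho])$. Since $\theta/\delta<27/14=9b$, condition (3) holds.

Both (4) and (5) now take the form
$$E_{k-1}=\max\{\rho E_k,\ A_{k-1}+\beta(E_k-A_k)\},$$
with $0\le\beta<\rho$ and $A_k$ increasing and affine in $k$. For (4), $\beta=0$ and $A_k=\rho(k+1-t)$. For (5), $\beta=1/\lambda(3)$ and
$$A_k=\frac{\lambda(3)-1/\rho}{\lambda(3)-1}\Big(k+\frac{\lambda(3)}{\lambda(3)-1}-t\Big)=\tfrac{18228}{33477}\Big(k+\tfrac{104639}{33477}-t\Big).$$

Let $l$ maximise $\rho^kA_k$. The increasing sequence $A_{k-1}-\rho A_k$ is non-positive for $k\le l$ and non-negative for $k>l$. So the recursion is solved by $E_k=A_k$ for $k\ge l$ and $E_k=\rho^{l-k}A_l$ for $k<l$. By contraction,
$$P_0-Q_0=G(t)-\kappa G(t-\sigma)+O(n\rho^n),\qquad G(t)=\max_{k\in\mathbb Z}\rho^k(k-t),$$
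where
$$\kappa=\tfrac{18228}{33477}\rho^{-3}=0.97488\ldots,\qquad \sigma=\tfrac{104639}{33477}-3=0.12569\ldots$$

The maximum defining $G(t)$ is attained at $k$ whenever $14/3\le k-t\le17/3$. Hence $G(t)-\kappa G(t-\sigma)$ exceeds $0.015\rho^k$ at $t=k-11/2$, and is below $-0.005\rho^k$ at $t=k-14/3$. By Lemma 4, $\nu(1,0)\ge n/10-O(1)$.

### 4.2 Sharpness of the upper bounds

To gain a further factor $S$, we choose a product whose two corrections cancel, and then perturb the two sides on different grids.

**Theorem 3** *There are absolute constants $\alpha,n_0>0$ such that the following holds for all $S\ge3$ and $n\ge n_0\log S$. Some product with $M=N=n$ and $\lambda(0)=0$ has $\nu(a,0)\ge\alpha Sn$ for at least $S/30$ levels $a$. There is also such a product with $\lambda(0)>0$.*

*Proof* First let $S=30m$ with $m$ an integer, and take
$$\rho=\tfrac23,\qquad\varepsilon=\frac1n,\qquad\chi=\frac1{500m^2}.$$

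*Step 1: the product.* Let $R_0$ be the piecewise linear function through
$$(0,0),\quad(\tfrac16,1),\quad(\tfrac23,7),\quad(\tfrac32,22),\quad(\tfrac{11}6,30).$$
Its slopes are $6,12,18,24$. Let $R=R_0$ except on the second and fourth pieces, where
$$R(y)=R_0(y)-6\varepsilon\,\omega(1-\omega),\qquad \omega=2(\tfrac23-y),\qquad \tfrac16\le y\le\tfrac23,$$
$$R(y)=R_0(y)-4\varepsilon(1-\chi)\,y\,\tau(1-\tau),\qquad \tau=\tfrac{11}2\big(1-\tfrac3{2y}\big),\qquad \tfrac32\le y\le\tfrac{11}6 .$$
Both $\omega$ and $\tau$ range over $[0,1]$. The added terms are convex in $y$, vanish at the ends of their pieces and have slope $O(\varepsilon)$. So $R$ is increasing and convex for large $n$.

Put $\lambda(a)=R^{-1}(a/m)$. Then $p=7m$, $q=22m$ and $\theta=18m$. Put $t=6mW$. For $t\in[n/20,n/10]$ we have $t\varepsilon\in[1/20,1/10]$. With $y=\lambda(a)$, the values of $WB(a)/t$ on the four pieces are
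$$\tfrac56-2y,\qquad \tfrac\omega2-\varepsilon\omega(1-\omega),\qquad 0,\qquad y\big\{\tfrac{2\tau}{11}-\rho\varepsilon(1-\chi)\tau(1-\tau)\big\}.$$
Together with $W\theta=3t$, these give (3).

Let $\Omega$ and $T$ be the sets of values taken by $\omega$ and $\tau$ at the rates $\lambda(a)$. Both contain $0$ and $1$. Neighbouring points of $\Omega$ are $(1+O(\varepsilon))/(6m)$ apart. Since $d\tau/dy\le11/3$, neighbouring points of $T$ are at most $11(1+O(\varepsilon))/(72m)$ apart.

*Step 2: the corrections.* If $k-P_k\le2t$, no level below $m$ does better than level $m$ in (4). Subject to this proviso, the recursions read
$$P_{k-1}=\rho P_k+\max_{\omega\in\Omega}\ \omega\Big\{\frac{k-t-P_k}2+t\varepsilon(1-\omega)\Big\}, \tag{7}$$
$$Q_{k-1}=\rho Q_k+\rho\max_{\tau\in T}\ \tau\Big\{\frac{3(k-t)-2Q_k}{11}+t\varepsilon(1-\chi)(1-\tau)\Big\}. \tag{8}$$
Put
$$A_k=\tfrac35\big(k+\tfrac65-t\big),\qquad Y_k=A_{k-1}-\rho A_k=\tfrac15\big(k-t-\tfrac95\big).$$
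The fraction in (7) equals $Y_k$ when $P_k=A_k$. The fraction in (8) equals $Y_{k+1}$ when $Q_k=\rho A_{k+1}$.

For an integer $l\in[n/20+3,\,n/10]$ and $v\in(0,1)$, choose
$$t=\frac{l-9/5}{1+5\varepsilon(2v-1)}\in[n/20,n/10]. \tag{9}$$
Then $Y_l=t\varepsilon(2v-1)$. Moreover $Y_k\ge t\varepsilon$ for $k>l$, and $Y_k\le-t\varepsilon$ for $k<l$.

It follows that $\bar P_k=A_k$, $k\ge l$, solves (7), with maximiser $\omega=1$ for $k>l$. Continue this solution downwards by (7). The choice $\omega=1$ shows inductively that $\bar P_k\ge A_k$ throughout, so the maximiser is $\omega=0$ for $k<l$. Hence
$$\bar P_0=\rho^lA_l+\rho^{l-1}t\varepsilon\max_{\omega\in\Omega}\omega(2v-\omega).$$
The same argument applies to (8), starting from $\bar Q_k=\rho A_{k+1}$ for $k\ge l-1$. It gives
$$\bar Q_0=\rho^lA_l+\rho^{l-1}t\varepsilon\max_{\tau\in T}\{\tau(2v-\tau)-\chi\tau(1-\tau)\}.$$

For $k\le3t$ we have $k-\bar P_k\le k-A_k\le2t$, so $\bar P$ solves (4) on this range. Contraction from $k=\lfloor3t\rfloor$ now gives
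$$P_0-Q_0=\rho^{l-1}t\varepsilon\,\Gamma(v)+O(n\rho^{3t}), \tag{10}$$
where
$$\Gamma(v)=\min_{\tau\in T}\{(\tau-v)^2+\chi\tau(1-\tau)\}-\min_{\omega\in\Omega}(\omega-v)^2 .$$

*Step 3: alternation.* If $v$ is midway between neighbouring points of $\Omega$, then for large $n$,
$$\Gamma(v)\le\frac1{4m^2}\Big\{\big(\tfrac{11}{72}\big)^2+\tfrac1{500}-\tfrac1{36}+O(\varepsilon)\Big\}\le-\frac1{2000m^2}.$$
If $v\in\Omega\setminus\{0,1\}$, then $v$ is at least $1/(7m)$ from both $0$ and $1$. Every $\tau$ then has either $|\tau-v|\ge1/(14m)$ or $\tau(1-\tau)\ge1/(28m)$. Hence $\Gamma(v)\ge1/(14000m^3)$.

So $\Gamma$ alternates in sign along $12m-1$ test values of $v$. At each of them the main term of (10) has magnitude at least a constant times $\rho^tm^{-3}$. For $n\ge n_0\log S$ with $n_0$ large, this exceeds the error in (10) and the tolerance in Lemma 4 combined.

In (9), $t$ is monotone in $v$ and $|t-(l-9/5)|<1/2$, so different values of $l$ give disjoint ranges of $t$. Therefore $x_1-\theta$ changes sign at least $(12m-2)(n/20-4)$ times along a finite list of test charges.

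*Step 4: strict concavity and general $S$.* Add a small positive multiple of $a(2S-a)$ to $\lambda(a)$, which makes $\lambda$ strictly concave. By continuity, each of $x_1-\theta_p,\dots,x_1-\theta_{q-1}$ has the sign that $x_1-\theta$ had at every test charge. This proves the claim, with $15m$ levels.

For other $S$, start from $m=\lfloor S/30\rfloor$ if $S\ge30$, and from Example 1 if $S<30$. Append levels whose increments of $\lambda$ are so small that the new thresholds exceed every $x_j$ at the test charges. The solutions of (1) at those charges are unchanged.

Finally, adding a small constant to $\lambda$ preserves all the signs and makes $\lambda(0)>0$. □

Theorems 1–3 together give the following.

**Corollary 2** *Let $S\ge3$ and $M=N=n\ge n_0\log S$. The largest possible number of fair charges for one level in one state is $\Theta(Sn)$. Among products with $\lambda(0)=0$, the largest possible total over all levels and all non-negative states is $\Theta(S^2n)$.*

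For the products of Theorem 3 the optimal action in state $0$ changes at least a constant times $S^2n$ times. Any method which lists the optimal policies for all charges, such as Algorithm 1 of [4], needs that many steps on them.

### 4.3 The lost sales model with four states

When the resource is finely divided, neither backorders nor a large store are needed to produce many fair charges.

**Theorem 4** *Let $\psi$ be a positive continuous function on $[W_1,W_2]\subset(0,\infty)$, and let $\eta>0$. There is a lost sales product with $N=3$ and some finite $S$, and a scale factor $m>0$, such that for all $W\in[W_1,W_2]$ every optimal level $a$ in state $1$ satisfies $|a/m-\psi(W)|<\eta$.*

*Proof* By approximation and rescaling we may assume that $\psi$ is smooth and at least $1$. Let $[c_1,c_2]$ be the range of $c$. Put $h=1/c_2$ and $v(c)=\{2\psi(1/c)-1\}/3$, and let $V=\max v$. We construct a differentiable convex $\Phi$ together with a solution of (1), which here reads
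$$x_3=\gamma-3hc,\quad x_2=\gamma-2hc+\Phi(x_3),\quad x_1=\gamma-hc+\Phi(x_2),\quad \Phi(x_1)=cD-\gamma . \tag{11}$$

Let $\Phi(x)$ equal $0$ for $x\le0$, $x^2/2$ on $[0,1]$, and $x-1/2$ on $[1,3/2]$. For small $\varepsilon>0$ put $\bar x=3/2+\varepsilon V$ and
$$\Phi(\tfrac32+\varepsilon y)=1+\varepsilon(y+y^2/2),\qquad0\le y\le V .$$
Define
$$x_2=\tfrac32+\varepsilon v(c),\quad x_3=\sqrt{1+2(x_2-hc)}-1,\quad\gamma=x_3+3hc,\quad x_1=x_3+2hc+\Phi(x_2).$$

As $\varepsilon\to0$, the functions $x_3$ and $x_1$ converge in $C^2[c_1,c_2]$ to $\sqrt{4-2hc}-1$ and $\sqrt{4-2hc}+2hc$. The latter is increasing and strictly concave, and equals $2$ at $c=0$. For small $\varepsilon$ we therefore have
$$0<x_3<1,\qquad x_1'>0,\qquad x_1''<0,\qquad x_1-cx_1'>\bar x . \tag{12}$$
The first three equations of (11) then hold.

Use the fourth equation to define $\Phi$ on $[x_1(c_1),x_1(c_2)]$. Its slope there is $(D-\gamma')/x_1'$. By (12), this increases with $c$ when $D$ is large.

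The chord of $\Phi$ from $\bar x$ to $x_1(c_1)$ has slope $Dc_1/\{x_1(c_1)-\bar x\}+O(1)$ as $D\to\infty$. By (12), for large $D$ this lies strictly between the slopes already prescribed at the two ends. We can therefore fill the gap so that $\Phi$ is convex and differentiable. Extend $\Phi$ linearly beyond $x_1(c_2)$.

The conjugate of $\Phi$ is continuous, increasing and strictly convex on the range of $\Phi'$, and vanishes at $0$. Its inverse $\Lambda$ is increasing and strictly concave on some interval $[0,\bar y]$, and
$$\Phi(x)=\max_{0\le y\le\bar y}\{\Lambda(y)x-y\}.$$
At $x=x_2$ the unique maximiser is
$$x_2\Phi'(x_2)-\Phi(x_2)=\tfrac12+\tfrac32v+\tfrac\varepsilon2v^2=\psi(1/c)+\tfrac\varepsilon2v^2 .$$
We take $\varepsilon$ small enough that $\varepsilon V^2<\eta$.

Finally, take $S$ large and $m=S/\bar y$. Let the product have rates $\lambda(a)=\Lambda(a/m)$ and cost parameters $mh$ and $mD$. After division by $m$, its optimality equations are (11) with $y$ restricted to multiples of $1/m$. This changes $\Phi$ by at most $1/m$. Since each $\xi_j$ is Lipschitz in $g$ and increases at rate at least one, the solution changes by $O(1/m)$, uniformly in $c$. By compactness and the strict concavity of $\Lambda$, the maximisers in state $1$ converge uniformly as $S\to\infty$. □

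*Remark 2* In Theorems 3 and 4 the production rate is nearly linear over the range in which the optimal level oscillates. These results concern the structure of optimal policies, and do not show that $H_1$ or $H_2$ incurs large costs. We have also not determined the order of the total number of fair charges when backorder states are included, or when $\lambda(0)>0$. For $S\ge3$ and $M=N=n\ge n_0\log S$, Theorem 3 and Corollary 1 place its worst case between constant multiples of $S^2n$ and $S^2n^2$.

## Appendix A: Proof of Lemma 4

Put
$$u_j=W(x_j-\theta),\qquad 1+\zeta=W(\gamma-\theta+\theta\rho-p),\qquad \varphi(u)=\max_a\{\lambda(a)u-WB(a)\}.$$
Then (1) becomes
$$u_j=1+\zeta-f(j)+\varphi(u_{j+1}),\qquad u_{-n}=u_{n+1}=-W\theta . \tag{A.1}$$
The function $\varphi$ is non-decreasing, with $\varphi(0)=0$. Its maximum is attained at some $a\le p$ when $u\le0$, and at some $a\ge q$ when $u\ge0$. By (3), $\varphi(u)=\max(\rho u,u/\rho)$ for $|u|\le t-1$.

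We first solve (A.1) with the actions restricted to $a\le p$ in states $j\ge1$, and to $a\ge q$ in states $j\le-1$. We then check that the restriction is harmless.

Substitute
$$u_{k+1}=P_k(\zeta)-k\quad(0\le k\le n),\qquad u_{-k}=1+k-Q_k(\zeta)\quad(0\le k<n),$$
and set $Q_n(\zeta)=n+W\theta$, which absorbs the penalty $D=1$. The equations for $j\ge1$ become (4) with $\zeta$ added to the right-hand side. Those for $j\le-1$ become (5) with $Q_k+\zeta$ in place of $Q_k$. Thus $P_k(0)=P_k$ and $Q_k(0)=Q_k$. Both $P_k(\zeta)$ and $Q_k(\zeta)$ are non-decreasing in $\zeta$, with Lipschitz constant $1/(1-\rho)$. The equation for $j=0$ is
$$Q_0(\zeta)+\zeta+\varphi(P_0(\zeta))=0 . \tag{A.2}$$

By (6) and $n\ge10t$, both $P_k$ and $Q_k$ are $O(\rho^{t-k})$ for $k\le t$. The left-hand side of (A.2) is continuous, increases in $\zeta$ at rate at least one, and is $O(\rho^t)$ at $\zeta=0$. So it has a root $\zeta=O(\rho^t)$, which we now fix. It follows that
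$$P_k(\zeta)=O(\rho^{t/2}),\qquad Q_k(\zeta)=O(\rho^{t/2}),\qquad k\le t/2 . \tag{A.3}$$

The restriction is harmless if $u_j\le0$ for $j\ge2$ and $u_j\ge0$ for $-n<j\le0$. Let $n$ be large, and consider three ranges of $j$.

- For $|j|\le t/2$, the inequalities follow from (A.3).
- For $j>t/2$, backward induction from $u_{n+1}<0$ gives $u_j\le1+\zeta-hj<0$.
- For $j<-t/2$, the restricted equation shows that $u_{j+1}>0$ whenever $u_j+f(j)>1+\zeta$. This condition holds at $j=-n$, because $W\theta\le9bt\le0.9bn$. It then holds for all $j<-t/2$ by forward induction.

So we have solved (A.1) itself. By Lemma 1, this is its only solution.

By (3) and (A.3), the maxima in the two recursions are attained at $a=p$ and $a=q$ for $k\le t/2$. This is true both at the root $\zeta$ and at $0$. Unwinding these linear steps gives
$$P_0(\zeta)-P_0=\frac{\zeta}{1-\rho}+O(\rho^{t/2}|\zeta|),\qquad Q_0(\zeta)-Q_0=\frac{\rho\zeta}{1-\rho}+O(\rho^{t/2}|\zeta|).$$
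Since $u_1=P_0(\zeta)$, equation (A.2) yields
$$u_1+\varphi(u_1)=P_0(\zeta)-Q_0(\zeta)-\zeta=P_0-Q_0+O(\rho^{3t/2}).$$
The left-hand side has the sign of $u_1=W(x_1-\theta)$, and the lemma follows. □
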